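\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Fblr}{\mathcal{F}_{\mathrm{blr}}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BReg}{\mathrm{BReg}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fbar}{\bar f}
\newcommand{\one}{\mathbf 1}

\title{Thompson Sampling with Arbitrary Convex Ridge Links:\\ Tie-Breaking Governs the Dimension Dependence}
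\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) showed that Thompson sampling (TS) has Bayesian regret $\tilde O(d^{9/2}\sqrt n)$ on bounded Lipschitz losses $f(x)=\ell(\ip{x}{\theta})$ with an arbitrary convex link, for any fixed selection of minimisers, and asked whether the exponent can be lowered to $5/2$. We lower it to $7/4$, for every prior and every tie-breaking rule, including randomised and history-dependent ones. If ties are broken by least norm, lexicographically, or by any strictly convex potential, we prove the bound $\tilde O(d\sqrt n)$, which no algorithm can improve beyond logarithmic factors. Some condition on the rule is necessary for this: we construct a history-dependent rule under which exact TS has regret $\Omega(\min\{n,d^{3/2}\sqrt n\})$ even though the link is known. For known links we prove a matching upper bound that holds for all rules. The upper bounds come from inverting the two branches of the link and applying one determinant inequality, to a triangular matrix in one case and to a $0$-$1$ matrix in the others. For unknown links and the worst rule, the exponent remains undetermined between $3/2$ and $7/4$.
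\end{abstract}

\section{Introduction}

In a Bayesian convex bandit, an unknown convex loss $f:K\to[0,1]$ on a convex body $K\subset\R^d$ is drawn from a known prior $\xi$. For $n$ rounds a learner $\mathcal A$ chooses a point $X_t\in K$ and receives a Bernoulli observation $Y_t$ with mean $f(X_t)$. Its performance is measured by
\[
\BReg_n(\mathcal A,\xi)=\E\sum_{t=1}^n\big(f(X_t)-f^\star\big),\qquad f^\star=\min_Kf.
\]
Thompson sampling (TS) draws a function from the current posterior and plays one of its minimisers. Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} showed that this can fail badly on general convex losses, but has regret $\tilde O(d^{5/2}\sqrt n)$ on ridge losses $\ell(\ip{x}{\theta})$ whose link $\ell$ is convex and monotone. Li~\cite{Li26} removed monotonicity at the price of the larger bound $\tilde O(d^{9/2}\sqrt n)$. That theorem requires the minimiser of each function to be selected before the game starts, and it leaves open whether $d^{5/2}$ can be recovered.

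A non-monotone ridge loss is minimised on an entire section of $K$, so TS is really a family of algorithms, one for each way of choosing a point of that section. We show that every member of the family does better than $d^{5/2}\sqrt n$. We also show that the members differ: the minimum-norm rule is optimal up to logarithms, while another rule loses a factor $\sqrt d$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A smaller exponent under weaker assumptions (Theorem~\ref{thm:main}(a)).} On the class studied in~\cite{Li26}, TS has regret $\tilde O(d^{7/4}\sqrt n)$ under every tie-breaking rule. The rule may be randomised and may depend on the history.
\item \textbf{The optimal exponent under convex tie-breaking (Theorem~\ref{thm:main}(b)).} On the same class, with an unknown and possibly non-monotone link, the regret is $\tilde O(d\sqrt n)$ for a family of rules that includes the minimum-norm and lexicographic selections. Linear losses already force every algorithm to pay $\Omega(d\sqrt n)$.
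\item \textbf{The cost of the worst rule for known links (Theorems~\ref{thm:main}(c) and~\ref{thm:lower}).} If the link is known, the worst case over links, priors and rules is $\min\{n,d^{3/2}\sqrt n\}$ up to logarithmic factors. The lower bound is on the regret itself, so it limits every method of analysis.
\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{Li26}, and we use its central device: record in a $0$-$1$ matrix on which side of one minimiser the others lie, deduce from integrality of minors that this matrix has low rank, and multiply it entrywise with an affine matrix. Our rounding step tolerates a constant Euclidean error in each row, where~\cite{Li26} needs an error $O(1/d)$ in each entry, and our affine matrix absorbs the variation of the posterior mean. The simplex example of~\cite{Li26} suggested the geometry of our lower bound. The reduction to finite configurations through dyadic gaps and independent samples is due to~\cite{BLS25}.

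The information ratio was introduced by Russo and Van Roy~\cite{RVR16}. Measuring information about a quantised parameter follows Dong and Van Roy~\cite{DVR18}, and we state the ratio as a decoupling inequality, in the manner of Zhang~\cite{Zhang22}. Lattimore~\cite{Lattimore21} proved that the minimax regret for convex ridge losses is $\tilde O(d\sqrt n)$, using exploration distributions designed for the purpose rather than TS. His proof includes the direction in the quantised parameter, as ours does. It also observes that the lowest level set of a convex function to touch the minimising hyperplane lies on one side of it; Lemma~\ref{lem:side} is this observation, applied to the tie-breaking order. For increasing links, see also Dong, Ma and Van Roy~\cite{DMVR19}.

Rank bounds for perturbed identity matrices are classical~\cite{Alon09}. Perturbed triangular matrices are studied by Milo~\cite{Milo26} and, through determinants, by Hsu and Xu~\cite{HX26}. Lemma~\ref{lem:det} is an elementary statement of the same kind, proved by adapting the singular-value argument of~\cite[Lemma~5.3]{Li26}.

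\section{Setting and notation}\label{sec:setting}

Let $K\subset\R^d$ be compact and convex with non-empty interior, let $0\in K$, and put $D=\diam K$. As in~\cite{Li26}, $\Fblr$ consists of the $1$-Lipschitz functions $K\to[0,1]$ of the form $\ell(\ip{\cdot}{\theta})$ with $\ell:\R\to\R$ convex and $\theta\in\R^d$. Call a pair $(\theta,\ell)$ \emph{admissible} if $\norm\theta\le1$ and $\ell$ is convex and $1$-Lipschitz on $\R$. For a convex $1$-Lipschitz $\ell$, the \emph{known-link class} is
\[
\mathcal F_\ell=\{\ell(\ip{\cdot}{\theta}):\norm\theta\le1\}\cap\Fblr.
\]

\paragraph{Measurability.}
Priors may be defined on any $\sigma$-algebra that makes the evaluations $f\mapsto f(x)$ measurable. Such a $\sigma$-algebra contains the Borel sets of the uniform norm. Posteriors are given by Bayes' formula. The next lemma is essentially~\cite[Lemmas~4.1 and~7.3]{Li26}; a proof is included in Appendix~\ref{app:a}.

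\begin{lemma}[Representation]\label{lem:rep}
Each $f\in\Fblr$ can be written as $\ell_f(\ip{\cdot}{\theta_f})$ with $(\theta_f,\ell_f)$ admissible, in such a way that $f\mapsto\theta_f$ and $(f,s)\mapsto\ell_f(s)$ are Borel. On $\mathcal F_\ell$ one may take $\ell_f=\ell$.
\end{lemma}

\paragraph{Thompson sampling and tie-breaking.}
Write $\Hist_t=(X_1,Y_1,\dots,X_t,Y_t)$. In round $t$, TS draws $f_t$ from the posterior given $\Hist_{t-1}$, and then draws $X_t$ from a probability kernel that depends on $(\Hist_{t-1},f_t)$ and is supported on $\argmin_Kf_t$. The sequence of these kernels is the \emph{tie-breaking rule}. Both draws use fresh randomness, so $(f_t,X_t)$ is independent of $f$ given $\Hist_{t-1}$. A fixed measurable selection $f\mapsto x_f$ is a special case.

\paragraph{Convex rules.}
A total preorder $\preceq$ on $K$ is \emph{convex} if
\[
z\ne z',\quad z\preceq z',\quad 0<\lambda<1\qquad\Longrightarrow\qquad(1-\lambda)z+\lambda z'\prec z'.
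\]
The lexicographic order is convex, and so is comparison of the values of any strictly convex function. A tie-breaking rule is \emph{convex} if for each history there is a convex preorder, not depending on $f_t$, such that $X_t\preceq x$ for all $x\in\argmin_Kf_t$. The basic example is the minimiser of least Euclidean norm. This is a fixed selection that does not involve the prior, and it is Borel, being the limit as $\lambda\downarrow0$ of the continuous maps $f\mapsto\argmin_K(f+\lambda\norm{\cdot}^2)$. Another example is the minimiser closest to the previous action.

\paragraph{Notation.}
The letters $C,c$ denote positive absolute constants that may change from line to line, and
\[
\Lambda=\log\big(e+nd\max\{1,D\}\big).
\]
For matrices, $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_{\max}$ are the operator, Frobenius and largest-entry norms, and $\circ$ is the entrywise product.

\section{Main results}\label{sec:results}

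\begin{theorem}[Regret of TS on convex ridge losses]\label{thm:main}
For all $d,n\ge1$, every $K$ as above and every prior $\xi$ on $\Fblr$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under every tie-breaking rule,
\[
\BReg_n(\TS,\xi)\le C\,d^{7/4}\sqrt n\;\Lambda\log^{5/4}(ed).
\]
\item Under every convex tie-breaking rule,
\[
\BReg_n(\TS,\xi)\le C\,d\sqrt n\;\Lambda^2.
\]
\item If $\xi$ is a prior on a known-link class $\mathcal F_\ell$, then under every tie-breaking rule,
\[
\BReg_n(\TS,\xi)\le C\,d^{3/2}\sqrt n\;\Lambda\log(ed).
\]
\end{enumerate}
\end{theorem}

Part (c) is sharp up to logarithms by the next theorem, and part (b) by the standard proposition that follows it.

\begin{theorem}[A costly tie-breaking rule]\label{thm:lower}
There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$ and $n\ge1$ there are a convex body $K\ni0$ in $\R^d$ with $D\le d$, a convex $1$-Lipschitz link $\ell$, a prior $\xi$ on $\mathcal F_\ell$ and a history-dependent tie-breaking rule for which
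\[
\BReg_n(\TS,\xi)\ge c\min\{n,\ d^{3/2}\sqrt n\}.
\]
\end{theorem}

\begin{proposition}[Linear losses; cf.~\cite{DHK08}]\label{prop:linear}
For $K=[-1,1]^d$ and $n\ge d^2$ there is a prior on $\Fblr$ under which every learner has Bayesian regret at least $d\sqrt n/16$.
\end{proposition}

The three upper bounds are derived in the same way from three bounds on the size of the following objects. One should think of $x_i$ as a minimiser of $g_i$, and of $y_i$ as the posterior mean at $x_i$.

\begin{definition}[Quiet configurations]\label{def:quiet}
Let $\varepsilon>0$. Consider a list of \emph{rows} $(\theta_i,\ell_i,x_i,y_i)$, $1\le i\le N$, with $(\theta_i,\ell_i)$ admissible, $x_i\in K$ and \emph{level} $y_i\in\R$. Put $g_i=\ell_i(\ip{\cdot}{\theta_i})$. The list is an \emph{$\varepsilon$-quiet configuration} if, for every $i$,
\begin{enumerate}[label=(Q\arabic*),leftmargin=3em,itemsep=0pt]
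\item $\varepsilon\le y_i-g_i(x_i)\le2\varepsilon$;
\item $g_i(x_j)\ge g_i(x_i)-\varepsilon$ for all $j$;
\item $\sum_{j\ne i}(g_i(x_j)-y_j)^2\le(\varepsilon/100)^2$.
\end{enumerate}
It is \emph{one-sided} if its rows can be ordered so that, for each $i$, the numbers $\ip{x_j-x_i}{\theta_i}$ with $j<i$ are all non-positive or all non-negative. It has a \emph{common link} if all the $\ell_i$ coincide.
\end{definition}

\begin{theorem}[Cardinality bounds]\label{thm:size}
An $\varepsilon$-quiet configuration has
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item at most $C(d\log(ed))^{5/2}$ rows in general;
\item at most $Cd\log^2\big(ed(1+D/\varepsilon)\big)$ rows if it is one-sided;
\item at most $C(d\log(ed))^{2}$ rows if it has a common link.
\end{enumerate}
\end{theorem}

\begin{theorem}[Information ratio]\label{thm:ir}
Let $0<\alpha\le1$, let $G\ge1$ be an integer, and let $y:K\to[0,1]$ be measurable. Let $(\theta,\ell)$ be a random admissible pair and $X$ a random point of $K$, possibly dependent, such that $g=\ell(\ip{\cdot}{\theta})$ maps $K$ into $[-1,2]$ and $g(X)\le\min_Kg+\alpha$. Suppose that, for all $\varepsilon\ge\alpha$, every $\varepsilon$-quiet configuration whose rows are realisations of $(\theta,\ell,X,y(X))$ has at most $G$ rows. If $X'$ has the law of $X$ and is independent of $g$, then
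\[
\E[y(X)-g(X)]\le\alpha+400\sqrt{G\,m_\alpha\,\E\big[(g(X')-y(X'))^2\big]},\qquad m_\alpha=\lceil\log_2(2/\alpha)\rceil.
\]
\end{theorem}

When $g$ is a posterior sample and $y$ the posterior mean, this is the usual information-ratio inequality for TS. The ratio is $\tilde O(d^{5/2})$ in general, compared with $\tilde O(d^8)$ in~\cite{Li26}. It is $\tilde O(d)$ for convex rules and $\tilde O(d^2)$ for known links.

\subsection{Proof overview}

\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{Inverting the link (Section~\ref{sec:structure}).} On either side of $x_i$, the relation $g_i(x_j)\approx y_j$ says that $\ip{x_j}{\theta_i}$ is close to a function of $y_j$. Rounding the levels to about $\sqrt N$ values gives a matrix $U$ of rank about $d+\sqrt N$, with unit diagonal, whose $i$th row is small on a chosen side of $x_i$. The number of levels is added to the rank; it does not multiply it.
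\item \emph{Dealing with the other side (Section~\ref{sec:size}).} Under a convex rule all uncontrolled entries of $U$ lie above the diagonal, and a determinant inequality gives $N=\tilde O(d)$. In general we erase them with a $0$-$1$ mask, whose rank is $\tilde O(d)$ by the same inequality. This gives $N=\tilde O(d^2)$ if the link is common or the levels are within about $\varepsilon/\sqrt d$ of each other, and hence $N=\tilde O(d^{5/2})$ always.
\item \emph{Sampling (Section~\ref{sec:ir}).} Since (Q3) bounds a whole row sum, a cardinality bound $G$ yields an information ratio that is linear in $G$.
\item \emph{Transfer (Section~\ref{sec:transfer}).} We quantise the direction and the whole interval of minimising projections. This label has entropy $\tilde O(d)$ and makes no reference to the tie-breaking rule. The regret is $\tilde O(\sqrt{Gdn})$.
\end{enumerate}

\section{Structure of quiet rows}\label{sec:structure}

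Convexity of the tie-breaking rule is used only through the following lemma.

\begin{lemma}[Least minimisers]\label{lem:side}
Let $\preceq$ be a convex preorder, and let $x$ be a $\preceq$-least minimiser of $f=\ell(\ip{\cdot}{\theta})$ on $K$. Then $\ip{z-x}{\theta}$ does not take both signs on $\{z\in K:z\preceq x\}$.
\end{lemma}
\begin{proof}
Suppose $z\preceq z'\preceq x$ give opposite signs. Some point $z''$ of the open segment between them has $\ip{z''}{\theta}=\ip{x}{\theta}$, and so minimises $f$. But $z''\prec z'\preceq x$, a contradiction.
\end{proof}

\paragraph{Windows.}
Every sublist of a quiet configuration is quiet, and inherits one-sidedness or a common link. For $j\ne i$, conditions (Q3), (Q2) and (Q1) give in turn
\[
y_j\ge g_i(x_j)-0.01\varepsilon\ge g_i(x_i)-1.01\varepsilon\ge y_i-3.01\varepsilon.
\]
So for any $0<\delta\le1/4$ the configuration splits into at most $\lceil4/\delta\rceil$ sublists, each with all its levels in an interval $[v,v+\delta\varepsilon]$. We call such a sublist a \emph{$\delta$-window}.

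Fix a $\delta$-window with $N$ rows and put $t_{ij}=\ip{x_j}{\theta_i}\in[-D,D]$. Redefine each link outside $[-D,D]$, continuing it with slope $-1$ on the left and $+1$ on the right. It stays convex and $1$-Lipschitz and now tends to infinity in both directions. Next replace $y_j$ by $(y_j-v)/\varepsilon$ and $\ell_i$ by $(\ell_i-v)/\varepsilon$, keeping the same symbols. The links are then $1/\varepsilon$-Lipschitz, a common link is still common, and
\begin{equation}\label{eq:window}
0\le y_j\le\delta,\qquad\ell_i(t_{ii})\le-\tfrac34,\qquad\ell_i(t_{ij})=y_j+e_{ij}\quad(j\ne i),\qquad\sum_{j\ne i}e_{ij}^2\le10^{-4}.
\end{equation}
For $u>-3/4$ the equation $\ell_i(s)=u$ has exactly two solutions $a_i(u)<t_{ii}<b_i(u)$. Set
\[
L_i(u)=t_{ii}-a_i(u),\qquad R_i(u)=b_i(u)-t_{ii},\qquad W_i(u)=L_i(u)+R_i(u).
\]
By~\eqref{eq:window}, each $j\ne i$ is either \emph{left of $i$}, meaning $t_{ij}=a_i(y_j+e_{ij})$, or \emph{right of $i$}, meaning $t_{ij}=b_i(y_j+e_{ij})$. We are free to \emph{reflect} any row, replacing $(\theta_i,\ell_i)$ by $(-\theta_i,\ell_i(-\,\cdot))$. This exchanges left and right for that row and preserves $W_i$.

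\begin{lemma}[Inverse branches]\label{lem:branches}
Let $F$ be $L_i$ or $R_i$. For $u>-3/4$ and $u'\ge0$,
\[
|F(u)-F(u')|\le\tfrac43F(u')\,|u-u'|\qquad\text{and}\qquad F(u')\ge\tfrac34\varepsilon.
\]
\end{lemma}

\begin{lemma}[Linearising one side]\label{lem:linear}
For any window and any choice of reflections there is an $N\times N$ matrix $U$ such that
\[
\rank U\le d+\lceil\sqrt N\rceil,\qquad\norm U_{\max}\le2(1+D/\varepsilon),
\]
and, for every $i$,
\[
U_{ii}=1,\qquad\sum_{j\text{ left of }i}U_{ij}^2\le\frac1{16}.
\]
\end{lemma}

Both are proved in Appendix~\ref{app:a}. The first holds because $L_i$ and $R_i$ are positive and concave. It bounds relative changes, so no ratio of slopes appears. For the second, $U_{ij}$ is the signed distance from $t_{ij}$ to the left branch at a rounded value of $y_j$, normalised to equal $1$ at $j=i$.

\section{The cardinality bounds}\label{sec:size}

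\subsection{Linear-algebra tools}

We use two standard inequalities for real square matrices of the same size:
\begin{equation}\label{eq:standard}
(\tr M)^2\le\rank(M)\norm M_F^2,\qquad\rank(H\circ U)\le\rank(H)\rank(U).
\end{equation}
The first is Cauchy--Schwarz for the singular values, whose sum is at least $|\tr M|$. The second holds because an entrywise product of rank-one matrices has rank at most one.

\begin{lemma}[Determinant bound]\label{lem:det}
Let $r\ge1$ be an integer and $B\ge1$. Let $T,A$ be real $N\times N$ matrices with
\[
|\det T|\ge1,\qquad\norm T_{\max}\le B,\qquad\rank A\le r,\qquad\norm{T-A}_F^2\le N/3.
\]
Then $N\le4r\log_2(4rB)$.
\end{lemma}

The reason is that all but $r$ singular values of $T$ have a geometric mean bounded away from $1$, and the $r$ largest cannot compensate once $N\gg r\log(rB)$. Appendix~\ref{app:b} has the computation.

\subsection{Proof of Theorem~\ref{thm:size}}

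\paragraph{One-sided configurations.}
Split the configuration into at most sixteen $\frac14$-windows, and consider one of them, with $N$ rows. Order and reflect its rows so that $j$ is left of $i$ whenever $j<i$. Let $U$ be given by Lemma~\ref{lem:linear}, and obtain $T$ from $U$ by setting the entries below the diagonal to zero. Then $\det T=1$ and $\norm{T-U}_F^2\le N/16$. By Lemma~\ref{lem:det},
\[
N\le4r\log_2(4rB),\qquad r=d+\lceil\sqrt N\rceil,\quad B=2(1+D/\varepsilon).
\]
If $N\le d^2$, then $r\le2d$ and $N\le8d\log_2(8dB)$. Otherwise $r\le3\sqrt N$, so $\sqrt N\le12\log_2(12B\sqrt N)$, which forces $N\le C\log^2B$. This proves (b).

\paragraph{The rank of the mask.}
Put
\[
k=\big\lceil4(d+2)\log_2(4(d+2))\big\rceil,\qquad\delta_0=\frac1{100\sqrt{k+1}}.
\]
Consider either (I) an arbitrary $\delta_0$-window, or (II) a $\frac14$-window with a common link. Reflect rows so that $L_i(y_i)\le R_i(y_i)$ for all $i$. Let $H_{ij}=1$ if $j=i$ or $j$ is left of $i$, and $H_{ij}=0$ otherwise. We claim that
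\begin{equation}\label{eq:mask}
\rank H\le k.
\end{equation}
Define
\[
A_{ij}=\frac{b_i(u_{ij})-t_{ij}}{W_i(u_{ij})},\qquad\text{where }u_{ij}=y_i\text{ in case (I) and }u_{ij}=y_j\text{ in case (II)}.
\]
In case (I), row $i$ of $A$ is an affine function of $x_j$, so $\rank A\le d+1$. In case (II), let $a,b$ be the two branches of the common link before any reflection. Then $b_i\in\{b,-a\}$ and $W_i=b-a$ for every $i$. After column $j$ is multiplied by $(b-a)(y_j)>0$, every row lies in the span of $(a(y_j))_j$, $(b(y_j))_j$ and the $d$ coordinate sequences of $(x_j)_j$. Thus $\rank A\le d+2$ in both cases.

On the diagonal, $|A_{ii}-H_{ii}|=L_i(y_i)/W_i(y_i)\le1/2$. Off the diagonal,
\[
W_i(u_{ij})\,(A_{ij}-H_{ij})=
\begin{cases}
L_i(y_j+e_{ij})-L_i(u_{ij})&\text{if $j$ is left of $i$},\\
R_i(u_{ij})-R_i(y_j+e_{ij})&\text{if $j$ is right of $i$}.
\end{cases}
\]
Lemma~\ref{lem:branches} therefore gives $|A_{ij}-H_{ij}|\le\frac43|y_j+e_{ij}-u_{ij}|\le\frac43(|e_{ij}|+\delta_0)$ in both cases. Restricted to any $k+1$ columns, a row of $A-H$ has squared Euclidean norm at most
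\[
\frac14+\frac{16}9\Big(\frac1{100}+\delta_0\sqrt{k+1}\Big)^2<\frac13.
\]
If~\eqref{eq:mask} failed, $H$ would have a non-singular submatrix $T$ of order $k+1$, with $|\det T|\ge1$ by integrality. Apply Lemma~\ref{lem:det} to $T$ and the corresponding submatrix of $A$, with $r=d+2$ and $B=1$. It gives $k+1\le k$, which is absurd.

\paragraph{Masking.}
In the same window and with the same reflections, take $U$ from Lemma~\ref{lem:linear} and put $M=H\circ U$. Then $\tr M=N$ and $\norm M_F^2\le17N/16$. By~\eqref{eq:standard} and~\eqref{eq:mask},
\[
N\le\tfrac{17}{16}\,k\,(d+1+\sqrt N).
\]
We have $d+1\le k/8$, so if $\sqrt N\ge2k$ the right side would be at most $\frac12(\frac{17}{16})^2N<N$. Hence $N\le4k^2$ in cases (I) and (II).

\paragraph{Conclusion.}
A general configuration has at most $\lceil4/\delta_0\rceil\cdot4k^2\le Ck^{5/2}$ rows, and one with a common link has at most $16\cdot4k^2$ rows. Since $k\le Cd\log(ed)$, this proves (a) and (c). \qed

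\section{From quiet configurations to the information ratio}\label{sec:ir}

\begin{proof}[Proof of Theorem~\ref{thm:ir}]
For $0\le l<m_\alpha$ let $\varepsilon_l=2^l\alpha$, and let $p_l$ be the probability of the event
\[
\mathcal E_l=\{\varepsilon_l<y(X)-g(X)\le2\varepsilon_l\}.
\]
Since $y(X)-g(X)\le2$, these disjoint events cover $\{y(X)-g(X)>\alpha\}$. Ignore those with $p_l=0$.

Fix $l$. Draw $2G$ independent rows from the law of $(\theta,\ell,X,y(X))$ conditioned on $\mathcal E_l$, and set
\[
S_i=\sum_{j\ne i}(g_i(x_j)-y_j)^2,\qquad J_l=\E\big[(g_1(x_2)-y_2)^2\big].
\]
All rows satisfy (Q1) at scale $\varepsilon_l$, and they satisfy (Q2) because $\alpha\le\varepsilon_l$. The rows with $S_i\le(\varepsilon_l/100)^2$ therefore form an $\varepsilon_l$-quiet configuration, and there are at most $G$ of them. So $\sum_iS_i\ge G(\varepsilon_l/100)^2$. Taking expectations gives $4G^2J_l\ge G(\varepsilon_l/100)^2$, that is, $\varepsilon_l\le200\sqrt{GJ_l}$. Consequently
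\[
\E[y(X)-g(X)]\le\alpha+\sum_l2\varepsilon_lp_l\le\alpha+400\sqrt G\sum_lp_l\sqrt{J_l}\le\alpha+400\Big(Gm_\alpha\sum_lp_l^2J_l\Big)^{1/2}.
\]
Realise $X'$ as part of an independent copy of $(\theta,\ell,X)$. Then $p_l^2J_l$ is the contribution to $\E[(g(X')-y(X'))^2]$ of the event that both copies lie in $\mathcal E_l$. These events are disjoint, and the theorem follows.
\end{proof}

\section{From the information ratio to regret under any tie-breaking rule}\label{sec:transfer}

The chain rule for mutual information needs a label of the environment that is the same in every round. The label in~\cite{Li26} contains the selected minimiser, which ties the argument to a fixed selection. We record all minimisers at once. For $f\in\Fblr$ let
\[
[s_f^-,s_f^+]=\{\ip{x}{\theta_f}:x\in\argmin_Kf\},
\]
so that $\ell_f=f^\star$ on this interval. Its endpoints are Borel in $f$, being semicontinuous functions of $(f,\theta_f)$. Fix $0<\rho\le1/4$. Partition the unit ball into at most $(1+4D/\rho)^d$ Borel cells of diameter at most $\rho/D$, and partition $[-D,D]$ into at most $1+2D/\rho$ intervals of length at most $\rho$. The \emph{label} $\kappa(f)$ lists the cells containing $\theta_f$, $s_f^-$ and $s_f^+$. It takes at most
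\[
N_\rho=(1+4D/\rho)^{d+2}
\]
values.

\begin{lemma}[Averaging the link]\label{lem:proxy}
Let $f\sim\nu$ be a random element of $\Fblr$, and let $\kappa$ be a label of positive probability. Put
\[
F_\kappa=\E[f\mid\kappa(f)=\kappa],\qquad\bar\ell_\kappa=\E[\ell_f\mid\kappa(f)=\kappa],\qquad v_\kappa=\E[f^\star\mid\kappa(f)=\kappa].
\]
For any $f'$ with label $\kappa$, the pair $(\theta_{f'},\bar\ell_\kappa)$ is admissible, and $g=\bar\ell_\kappa(\ip{\cdot}{\theta_{f'}})$ satisfies $|g-F_\kappa|\le\rho$ on $K$. Moreover, every minimiser $x$ of $f'$ satisfies
\[
g(x)\le v_\kappa+\rho\le\min_Kg+2\rho.
\]
\end{lemma}

The proxy $g$ keeps the exact direction of $f'$, so the conclusion of Lemma~\ref{lem:side} survives the approximation. A known link is also left unchanged.

\begin{theorem}[Transfer]\label{thm:transfer}
In each of the cases (a), (b), (c) of Theorem~\ref{thm:main}, let $G$ be the bound in the same part of Theorem~\ref{thm:size}, evaluated at $\varepsilon=2\rho$ and rounded up. Then
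\[
\BReg_n(\TS,\xi)\le3n\rho+400\sqrt{Gm_{2\rho}}\,\Big(n\rho+\sqrt{\tfrac12n\log N_\rho}\Big).
\]
\end{theorem}

In each round we apply Theorem~\ref{thm:ir} to the proxy of the sampled function, and then use Pinsker's inequality to bound the squared error by the information gained about the label. Appendix~\ref{app:c} proves the lemma and the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=1/(4n)$. Then $m_{2\rho}\le C\Lambda$ and $\log N_\rho\le Cd\Lambda$, so Theorem~\ref{thm:transfer} gives $\BReg_n(\TS,\xi)\le C\Lambda\sqrt{Gdn}$. In the three cases, $G$ is at most $C(d\log(ed))^{5/2}$, $Cd\Lambda^2$ and $C(d\log(ed))^2$ respectively.
\end{proof}

\section{The lower-bound construction}\label{sec:lower}

The environment in Theorem~\ref{thm:lower} has $p\asymp d$ blocks of actions. One unknown block carries a linear signal in dimension $q\asymp d$, and the others are almost flat. Inside a block, the tie-breaking rule chooses a minimiser orthogonal to the posterior mean of the signal. The next observation then looks like a fair coin whichever block is the true one, and TS keeps spreading its actions over all blocks. The rule also avoids the directions it has measured most, which keeps the signal uncertain.

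\paragraph{The prior.}
Let $p=\lfloor d/100\rfloor$ and $q=d-p\ge99p$, with $d$ large. Assume for now that $n\ge p^3$, and put $\varepsilon=\frac1{10}\sqrt{p^3/n}\le\frac1{10}$. Let
\[
K=\Big\{(u,z)\in\R^p\times\R^q:\ u\ge0,\ \sum_iu_i\le p+1,\ \norm z\le2\Big\}.
\]
Its diameter is $\sqrt{2(p+1)^2+16}\le d$. For $i\in[p]$ and $w\in S^{q-1}$ define
\[
f_{i,w}(u,z)=\psi(u_i-\ip wz),\qquad\psi(s)=\tfrac12-\varepsilon+\varepsilon\max\{s-p,\ 1-s/p\}.
\]
On $K$ the argument of $\psi$ lies in $[-2,p+3]$, so the values lie in $[\frac12-\varepsilon,\frac12+2\varepsilon]$. Hence $f_{i,w}\in\mathcal F_\ell$ for the $1$-Lipschitz link $\ell(s)=\psi(\sqrt2s)$, with $\theta=(e_i,-w)/\sqrt2$. The function determines $(i,w)$, since its gradient near the origin is $-\frac\varepsilon p(e_i,-w)$. Under the prior, $i$ is uniform on $[p]$ and $w$ independently has the uniform law $\mu$ on the sphere.

Only actions $x(j,z)=((p+1)e_j,z)$ will be played; we call $j$ the \emph{block} of the action. Substitution gives $f_{i,w}(x(j,z))=\frac12-\varepsilon h_{i,w}(j,z)$, where
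\begin{equation}\label{eq:h}
h_{i,w}(j,z)=
\begin{cases}
\ip wz-(1+1/p)\,(\ip wz-1)_+&\text{if }j=i,\\
-\ip wz/p&\text{if }j\ne i.
\end{cases}
\end{equation}
In particular $|h_{i,w}(j,z)|\le|\ip wz|\le2$. The action $x(i,z)$ minimises $f_{i,w}$ whenever $\ip wz=1$, and an action in any other block has regret at least $\varepsilon(1-2/p)$.

\paragraph{The rule.}
For a history with actions $x(j_s,z_s)$, $s\le t$, the likelihood ratio against fair coins is
\[
\Gamma_t(i,w)=\prod_{s\le t}\big(1+2\varepsilon(1-2Y_s)\,h_{i,w}(j_s,z_s)\big)>0.
\]
Define
\[
Z_t^i=\int\Gamma_t(i,w)\,\mu(dw),\qquad v_t^i=\int w\,\Gamma_t(i,w)\,\mu(dw),\qquad V_t^j=\sum_{s\le t:\,j_s=j}z_sz_s^\top.
\]
The posterior probability of block $i$ is $Z_t^i/\sum_jZ_t^j$. Choose $p$ leading orthonormal eigenvectors of $V_t^j$ in a Borel way. Let $\Pi_t^j$ be the orthogonal projection onto the vectors that are orthogonal to these eigenvectors and to $v_t^1,\dots,v_t^p$. Its kernel has dimension at most $2p$. If the sample in round $t+1$ is $f_{j,w'}$, play $x(j,z)$ with
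\[
z=\begin{cases}
\Pi_t^jw'/\norm{\Pi_t^jw'}^2&\text{if }\norm{\Pi_t^jw'}\ge1/2\quad\text{(a \emph{regular} round)},\\
w'&\text{otherwise}\quad\text{(an \emph{exceptional} round)}.
\end{cases}
\]
In both cases $\norm z\le2$ and $\ip{w'}{z}=1$, so the action is an exact minimiser of the sample. The history reveals the type of a round, because it is regular exactly when $\Pi_t^jz=z$. On all other functions and histories, use the minimum-norm minimiser.

\paragraph{The block stays hidden.}
Let $\tau\in\{1,2,\dots,\infty\}$ be the first time $t$ at which one of the following fails:
\begin{enumerate}[label=(G\arabic*),leftmargin=3em,itemsep=0pt]
\item $|Z_t^i-1|\le1/2$ for all $i$;
\item no block has been played more than $8n/p$ times;
\item at most $n/p^2$ rounds have been exceptional.
\end{enumerate}

\begin{lemma}\label{lem:hidden}
If $p$ exceeds an absolute constant, then $\PP(\tau>n)\ge1/4$.
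\end{lemma}

The proof, in Appendix~\ref{app:d}, feeds the algorithm fair coins. Avoiding the leading eigenvectors bounds the second moment of $\Gamma_t$ by $e^{2p}$. This is too small for the posterior to put noticeable mass on the exponentially small parts of the sphere where a round is exceptional or~\eqref{eq:h} is non-linear. Apart from the contribution of those parts, orthogonality to $v_t^i$ keeps $Z_t^i$ constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\{t<\tau\}$ each block has posterior probability at most $3/p$. The action in round $t+1$ is conditionally independent of the environment, so on this event its conditional expected regret is at least $\varepsilon(1-2/p)(1-3/p)\ge\varepsilon/2$. Regret is non-negative in every round. Lemma~\ref{lem:hidden} thus gives
\[
\BReg_{n'}(\TS,\xi)\ge n'\varepsilon/8\qquad\text{for all }n'\le n.
\]
For a horizon $n\ge p^3$ this is $p^{3/2}\sqrt n/80$. For a horizon $n'<p^3$, use the construction with $n=p^3$ to obtain $n'/80$. Finally, $p\ge d/200$.
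\end{proof}

\section{Discussion}\label{sec:discussion}

With minimum-norm tie-breaking, TS attains the optimal worst-case Bayesian regret on convex ridge losses up to logarithms. It needs neither a monotone link nor knowledge of the link. The choice of minimiser has a real effect: on the prior of Section~\ref{sec:lower}, with $n\ge d^3$, two exact implementations of TS have regret $\tilde O(d\sqrt n)$ and $\Omega(d^{3/2}\sqrt n)$.

Two questions are not settled here. First, for unknown links and arbitrary rules our bounds differ by a factor $d^{1/4}$, up to logarithms. The loss occurs in one place. Different rows can have different width functions $W_i$, and we make these nearly constant by using about $\sqrt d$ windows. A bound $\tilde O(d^2)$ in Theorem~\ref{thm:size}(a) would close the gap with no other change. Second, the rule in Theorem~\ref{thm:lower} depends on the history, and we do not claim that a fixed selection can be equally bad. As in~\cite{BLS25,Li26}, the results concern Bayesian regret with exact posteriors, and say nothing about the cost of sampling from them.

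\appendix

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:structure}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Write $f=\phi(\ip{\cdot}{\theta})$ with $\theta$ a unit vector; any direction will do if $f$ is constant. Each interior point of the interval $\ip K\theta$ is the projection of an interior point of $K$, from which one can move a short distance along $\pm\theta$. So $\phi$ is locally $1$-Lipschitz inside that interval, and hence $1$-Lipschitz on all of it. The set
\[
\Theta(f)=\{\theta\in S^{d-1}:|f(x)-f(x')|\le|\ip{x-x'}{\theta}|\text{ for all }x,x'\in K\}
\]
is therefore non-empty. The correspondence $\Theta$ has a closed graph and takes values in a compact space, so it has a Borel selection $\theta_f$ by the Kuratowski--Ryll-Nardzewski theorem~\cite{KRN65}. Put
\[
\ell_f(s)=\min_{x\in K}\big[f(x)+|s-\ip{x}{\theta_f}|\big].
\]
This is convex and $1$-Lipschitz in $s$ and jointly continuous in $(f,\theta_f,s)$. The definition of $\Theta(f)$ gives $\ell_f(\ip{x}{\theta_f})=f(x)$. On $\mathcal F_\ell$, apply the same selection theorem to $f\mapsto\{\theta:\norm\theta\le1,\ \ell(\ip{\cdot}{\theta})=f\text{ on }K\}$, whose graph is also closed.
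\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:branches}]
The sublevel set $\{\ell_i\le u\}$ is $[a_i(u),b_i(u)]$, and the epigraph of $\ell_i$ is convex. So $F$ is positive, non-decreasing and concave on $(-3/4,\infty)$. Positivity and concavity imply that $F(u)/(u+3/4)$ is non-increasing. Thus $F(u)/F(u')$ lies between $1$ and $(u+3/4)/(u'+3/4)$, which gives
\[
\Big|\frac{F(u)}{F(u')}-1\Big|\le\frac{|u-u'|}{u'+3/4}\le\frac43|u-u'|.
\]
Over the distance $F(u')$ from $t_{ii}$, the $1/\varepsilon$-Lipschitz function $\ell_i$ rises by at least $3/4$. Hence $F(u')\ge3\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Divide $[0,1/4]$ into $m=\lceil\sqrt N\rceil$ equal intervals, and let $\hat y_j$ be the midpoint of one containing $y_j$, so that $|\hat y_j-y_j|\le1/(8m)$. Define
\[
U_{ij}=\frac{t_{ij}-a_i(\hat y_j)}{L_i(\hat y_i)}=\frac{t_{ij}-t_{ii}+L_i(\hat y_j)}{L_i(\hat y_i)}.
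\]
Clearly $U_{ii}=1$. Each row is a linear combination of the $d$ coordinate sequences of $(x_j)_j$ and the indicators of the $m$ possible values of $\hat y_j$, so $\rank U\le d+m$. Lemma~\ref{lem:branches} gives $L_i(\hat y_j)\le\frac43L_i(\hat y_i)$ and $L_i(\hat y_i)\ge\frac34\varepsilon$. Since $|t_{ij}-t_{ii}|\le D$, we get $|U_{ij}|\le\frac43(1+D/\varepsilon)$. If $j$ is left of $i$, the same lemma gives
\[
|U_{ij}|=\frac{|L_i(\hat y_j)-L_i(y_j+e_{ij})|}{L_i(\hat y_i)}\le\frac{16}9\Big(|e_{ij}|+\frac1{8m}\Big).
\]
By~\eqref{eq:window}, the Euclidean norm of these entries is at most $\frac{16}9(\frac1{100}+\frac18)<\frac14$.
\end{proof}

\section{Proof for Section~\ref{sec:size}}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The claimed bound is at least $8r$, so assume $N\ge3r$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $T$. By the Eckart--Young theorem,
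\[
\sum_{l>r}\sigma_l^2\le\norm{T-A}_F^2\le\frac N3\le\frac{N-r}2.
\]
The inequality of arithmetic and geometric means then gives $\prod_{l>r}\sigma_l\le2^{-(N-r)/2}$. Also $\sigma_1\le\norm T_F\le NB$. Hence
\[
1\le|\det T|\le(NB)^r\,2^{-(N-r)/2}.
\]
With $u=N/r$, this reads $u\le1+2\log_2u+2\log_2(rB)$. Since $2\log_2u\le u/2+3$ for all $u>0$, we obtain $u\le8+4\log_2(rB)=4\log_2(4rB)$.
\end{proof}

\section{Proofs for Section~\ref{sec:transfer}}\label{app:c}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
The average $\bar\ell_\kappa$ is finite because $\ell_f(0)=f(0)\in[0,1]$, and it is convex and $1$-Lipschitz. If $\kappa(f)=\kappa(f')$, then for all $x\in K$,
\[
|\ell_f(\ip{x}{\theta_{f'}})-f(x)|\le\norm x\,\norm{\theta_{f'}-\theta_f}\le\rho.
\]
Averaging over $f$ gives $|g-F_\kappa|\le\rho$. As $F_\kappa\ge v_\kappa$, it follows that $\min_Kg\ge v_\kappa-\rho$. Now let $x$ minimise $f'$. Then $\ip{x}{\theta_{f'}}$ lies in $[s_{f'}^-,s_{f'}^+]$, and so within $\rho$ of $[s_f^-,s_f^+]$. Hence $\ell_f(\ip{x}{\theta_{f'}})\le f^\star+\rho$, and averaging gives $g(x)\le v_\kappa+\rho$.
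\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix a round $t$ and a history $\Hist_{t-1}$. Write $\E_t$ for conditional expectation given this history, $\nu$ for the posterior and $\fbar$ for its mean. Let $g$ be the proxy of $f'=f_t$ in Lemma~\ref{lem:proxy}. We discard the null event on which the label of $f_t$ has probability zero or $X_t$ is not a minimiser of the prescribed kind.

We check the hypotheses of Theorem~\ref{thm:ir} for $(\theta_{f_t},\bar\ell_{\kappa(f_t)},X_t)$, with $y=\fbar$ and $\alpha=2\rho$. The range condition and near-minimality are given by Lemma~\ref{lem:proxy}. In case (a), the cardinality hypothesis is Theorem~\ref{thm:size}(a). In case (b), sort any finite list of realisations by the convex preorder attached to the current history. Lemma~\ref{lem:side}, applied to each sampled function, shows that the list is one-sided. So Theorem~\ref{thm:size}(b) applies, and its bound decreases with $\varepsilon$. In case (c) we take $\ell_f=\ell$, so that every $\bar\ell_\kappa$ equals $\ell$ and Theorem~\ref{thm:size}(c) applies.

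Let $I_t=\E_t[(F_{\kappa(f)}(X_t)-\fbar(X_t))^2]$, where $f$ is the true loss. If $X'$ is an independent copy of $X_t$, then $(f_t,X')$ and $(f,X_t)$ have the same conditional law. By Lemma~\ref{lem:proxy} and the triangle inequality in $L^2$,
\[
\E_t\big[(g(X')-\fbar(X'))^2\big]^{1/2}\le\sqrt{I_t}+\rho.
\]
The lemma also gives $\E_t[g(X_t)]\le\E_t[f^\star]+\rho$. Therefore
\begin{equation}\label{eq:onestep}
\E_t[f(X_t)-f^\star]\le\E_t[\fbar(X_t)-g(X_t)]+\rho\le3\rho+400\sqrt{Gm_{2\rho}}\,\big(\rho+\sqrt{I_t}\big).
\end{equation}

Given the history and $X_t$, the observation is Bernoulli with mean $\fbar(X_t)$. Given $\kappa(f)$ as well, its mean is $F_{\kappa(f)}(X_t)$. By Pinsker's inequality, $2\E I_t$ is at most the conditional mutual information $\mathsf I(\kappa(f);X_t,Y_t\mid\Hist_{t-1})$. The chain rule gives
\[
2\sum_{t\le n}\E I_t\le\mathsf I(\kappa(f);\Hist_n)\le\log N_\rho,
\]
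so $\sum_{t\le n}\E\sqrt{I_t}\le(\frac12n\log N_\rho)^{1/2}$ by Cauchy--Schwarz. Summing~\eqref{eq:onestep} over $t$ completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:d}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $\QQ$ be the law of the history when actions have the same conditional distribution given the past as under TS, but each $Y_t$ is a fresh fair coin. On histories of length $n$, the true law $\PP$ has density $p^{-1}\sum_iZ_n^i$ with respect to $\QQ$. This density is at least $1/2$ on $\{\tau>n\}$, so it suffices to prove $\QQ(\tau\le n)\le1/2$. Put $\tau'=\min\{\tau,n\}$. If $\tau\le n$, one of (G1)--(G3) fails at time $\tau'$. After three preparatory steps we bound the probability of each failure.

\emph{Step 1: the design.} Let $t\le\tau'$. Each block has been played at most $8n/p+1\le9n/p$ times, so $\tr V_t^j\le36n/p$. At most $n/p^2+1\le2n/p^2$ rounds have been exceptional.

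A regular round adds to $V^j$ a matrix $zz^\top$ with $z$ orthogonal to $p$ leading eigenvectors. The new matrix is block diagonal with respect to their span and its orthogonal complement. The first block is unchanged, and the second has norm at most $\tr(V^j)/p+4\le36n/p^2+4$. An exceptional round increases the norm by at most $1$. By induction,
\[
\norm{V_t^j}\le36n/p^2+4+2n/p^2\le42n/p^2.
\]
With~\eqref{eq:h}, this shows that for every $(i,w)$,
\begin{equation}\label{eq:energy}
\sum_{s\le\tau'}h_{i,w}(j_s,z_s)^2\le w^\top V_{\tau'}^iw+4n/p^2\le46n/p^2.
\end{equation}

\emph{Step 2: the likelihood ratio.} Fix $(i,w)$ and abbreviate $h_s=h_{i,w}(j_s,z_s)$. Under $\QQ$, given $\Hist_{s-1}$ and $X_s$, the $s$th factor of $\Gamma_t(i,w)$ has second moment $1+4\varepsilon^2h_s^2$. So $\Gamma_t(i,w)^2\exp(-4\varepsilon^2\sum_{s\le t}h_s^2)$ is a supermartingale. Optional stopping and~\eqref{eq:energy} give
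\[
\E_\QQ\big[\Gamma_{\min\{t,\tau'\}}(i,w)^2\big]\le\exp(184\,\varepsilon^2n/p^2)\le e^{2p}.
\]
Put $\zeta_t^i=e^{-4p}\norm{\Gamma_t(i,\cdot)}_{L^2(\mu)}$. By Fubini's theorem and Jensen's inequality,
\begin{equation}\label{eq:zeta}
\E_\QQ\big[\one\{t<\tau'\}\,\zeta_t^i\big]\le e^{-3p}.
\end{equation}
By Cauchy--Schwarz, for every history and every Borel set $\mathcal B\subset S^{q-1}$,
\begin{equation}\label{eq:small}
\mu(\mathcal B)\le e^{-8p}\qquad\Longrightarrow\qquad\int_{\mathcal B}\Gamma_t(i,w)\,\mu(dw)\le\zeta_t^i.
\end{equation}

\emph{Step 3: two small sets.} The spherical cap estimate~\cite[Lemma~2.2]{Ball97} gives $\mu\{w:\ip wv\ge1/2\}\le e^{-q/8}$ for any unit vector $v$. So $\mu\{w:\ip wz>1\}\le e^{-8p}$ whenever $\norm z\le2$.

Next let $\Pi$ be an orthogonal projection whose kernel has dimension at most $2p$, and take a $\frac13$-net of the unit sphere of the kernel with at most $7^{2p}$ points. If $\norm{\Pi w}<1/2$, the component of $w$ in the kernel has norm greater than $\sqrt3/2$. Some net point $v$ then has $\ip wv\ge\frac23\cdot\frac{\sqrt3}2>\frac12$. As $q\ge99p$,
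\[
\mu\{w:\norm{\Pi w}<1/2\}\le7^{2p}e^{-q/8}\le e^{-8p}.
\]

\emph{Failure of (G3).} On $\{t<\tau'\}$ we have $\sum_iZ_t^i\ge p/2$. By Step~3 and~\eqref{eq:small}, round $t+1$ is then exceptional with conditional probability at most $\frac2p\sum_j\zeta_t^j$. By~\eqref{eq:zeta},
\begin{equation}\label{eq:exc}
\QQ(t<\tau'\text{ and round $t+1$ is exceptional})\le2e^{-3p}.
\end{equation}
Summing over $t<n$ and using Markov's inequality, (G3) fails at $\tau'$ with probability at most $2p^2e^{-3p}$.

\emph{Failure of (G1).} Under $\QQ$, the process $Z^i$ is a martingale with increments
\[
Z_{t+1}^i-Z_t^i=2\varepsilon(1-2Y_{t+1})\gamma_t,\qquad\gamma_t=\int\Gamma_t(i,w)\,h_{i,w}(j_{t+1},z_{t+1})\,\mu(dw).
\]
On $\{t<\tau'\}$ we always have $|\gamma_t|\le2Z_t^i\le3$. In a regular round $\ip{v_t^i}{z_{t+1}}=0$, so the linear terms in~\eqref{eq:h} integrate to zero. The remaining term is at most $2$ in absolute value and vanishes unless $\ip{w}{z_{t+1}}>1$. Hence $|\gamma_t|\le2\zeta_t^i$, by Step~3 and~\eqref{eq:small}. Altogether, on $\{t<\tau'\}$,
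\[
\gamma_t^2\le6\zeta_t^i+9\cdot\one\{\text{round $t+1$ is exceptional}\}.
\]
By orthogonality of martingale increments, \eqref{eq:zeta} and~\eqref{eq:exc},
\[
\E_\QQ\big[(Z_{\tau'}^i-1)^2\big]\le4\varepsilon^2n\cdot24e^{-3p}\le p^3e^{-3p}.
\]
Chebyshev's inequality and a union bound over $i$ show that (G1) fails at $\tau'$ with probability at most $4p^4e^{-3p}$.

\emph{Failure of (G2).} Let $n_j$ count the plays of block $j$ up to time $\tau'$. On $\{t<\tau'\}$, this block is played in round $t+1$ with conditional probability at most $3/p$. Hence $\E_\QQ[2^{n_j}]\le(1+3/p)^n\le e^{3n/p}$, and
\[
\QQ(n_j>8n/p)\le e^{3n/p}\,2^{-8n/p}\le e^{-n/p}\le e^{-p^2}.
\]

Adding the three estimates, $\QQ(\tau\le n)\le(2p^2+4p^4)e^{-3p}+pe^{-p^2}$, which is at most $1/2$ for large $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We use the usual coordinate-flipping argument. Let $f(x)=\frac12+\ip\sigma x/(8\sqrt n)$ with $\sigma$ uniform on $\{-1,1\}^d$. These functions are $1$-Lipschitz with values in $[3/8,5/8]$, and the regret equals $(8\sqrt n)^{-1}\sum_{t\le n}\sum_{l\le d}(1+\E[\sigma_lX_{t,l}])$. Flipping $\sigma_l$ changes each mean by at most $1/(4\sqrt n)$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$, so the two laws of $\Hist_n$ have relative entropy at most $4/15$. By Pinsker's inequality their total variation distance is less than $1/2$. Hence $\E[\sigma_lX_{t,l}]\ge-1/2$ for all $t$ and $l$, and the regret is at least $d\sqrt n/16$.
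\end{proof}

\end{document}
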